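# The Gain from Multiple Reference Models in KL-Regularized RLHF: Exact Limits and Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Reinforcement learning from human feedback (RLHF) can be regularized toward several reference models at once, and the resulting optimal policy is known. Existing guarantees measure the distance to this optimum. They do not say whether it earns more reward than RLHF with the best single reference. We determine the largest possible gain. Suppose that rewards lie in $[0,R]$ and that the $K$ references are within distance $\Delta$ of each other in Hilbert's projective metric. Under reverse KL regularization, the largest gain is exactly $R\tanh(\Lambda/4)$, where $\Lambda=\log\frac{\sinh(\Delta/2)}{K\sinh(\Delta/(2K))}$. For the harmonic-mean approximation used in multi-reference preference optimization, it is exactly $R\tanh(\Lambda/2)$. Under forward KL regularization it is zero, and this property characterizes forward KL among smooth $f$-divergences. Under reverse KL, keeping only the best $k$ of arbitrarily many references loses $(1+o(1))R\tanh(\Delta^2/(128k))$ in the worst case. Our main tool is a sharp reverse Hölder inequality for $K$ functions.

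## 1 Introduction

Large language models are commonly aligned by RLHF [Christiano et al., 2017], which maximizes a reward while penalizing divergence from a reference model. Since many pretrained models are available, Le et al. [2025] proposed penalizing a weighted sum of divergences from several references. Their method, MRPO, solves an approximation of this problem. Aminian et al. [2025] solved it exactly. Reverse KL (RKL) regularization pools the references by their geometric mean, and forward KL (FKL) regularization pools them by their arithmetic mean.

The reason to use several references is to obtain a better policy than any one of them gives, and here the evidence is mixed. Aminian et al. [2025] report a win rate of 66.1% with two references, against 56.4% and 59.8% with each alone. Wu and Echarghaoui [2025] find that most single references outperform the multi-reference methods they test.

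The available theory does not address this comparison. Sample complexity bounds compare a learned policy with the optimum for the same references and weights. The optimal regularized value is convex in the weights, so it is always maximized by a single reference. Any benefit must therefore be sought in the reward itself. We ask:

*By how much can the optimal multi-reference policy exceed, in expected reward, every optimal single-reference policy?*

Our contributions are the following.

- We find the exact maximal gain under RKL regularization, for every number of references, weight vector and level of disagreement between the references (Theorem 5.2). We also find the exact maximal gain of MRPO, which is twice as large on the log-odds scale (Theorem 5.3).
- We determine how much reward is lost by keeping only $k$ references, with the asymptotically exact constant (Theorem 5.6).
- We show that FKL regularization never yields a gain, while every other smooth $f$-divergence sometimes does (Theorems 6.1 and 6.2).
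- We prove the sharp reverse Hölder and Minkowski inequalities behind the RKL results (Theorem 5.1).

## 2 Related Works

**Multiple References:** The closest work is Aminian et al. [2025], whose exact solutions we use. In their Appendix D, they show that the multi-reference regularized value is at most the weighted average of the single-reference ones. They also compare the regularized values under the pooled reference and under one reference, through a KL divergence and a factor $(e^{\gamma R}-1)/\gamma$, where $1/\gamma$ is the regularization strength. Neither result concerns the expected reward. Fast statistical rates are known for one reference under RKL [Zhao et al., 2024] and FKL [Zhao et al., 2026]. These control estimation error, whereas we compare the targets being estimated.

**Opinion Pools and Ensembles:** Power means are the barycenters of $\alpha$-divergences [Amari, 2007]. They have been studied as ensembling rules by Chan et al. [2026] and, in terms of log-likelihood, by Razafindralambo et al. [2026]. Lee et al. [2026] give each member of a pool its own log-probability as a utility. They show that a geometric pool can strictly benefit every member and that a linear pool cannot. This is a qualitative precursor of our contrast between RKL and FKL. In our setting the reward is common, the policies are optimized for it, and the size of the benefit is determined.

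**Reverse Hölder Inequalities:** For two functions with bounded ratio, the best constant in the reverse Hölder inequality is classical. It is associated with Cassels and Gheorghiu, and is also called the generalized Kantorovich constant. Tominaga [2007] discusses this constant and the related Specht ratio. The sharp bound on the total variation between two distributions in terms of their Hilbert distance appears in Reeb et al. [2011] and Cohen and Fausti [2023]. Theorem 5.1 contains both results when $K=2$. We are not aware of an earlier sharp version for $K\ge3$ under a bound on the projective diameter.

## 3 Preliminaries

**Notations:** We write $[K]=\{1,\dots,K\}$. The set of probability vectors on $[K]$ is $\mathcal W_K$, with vertices $e_1,\dots,e_K$. Logarithms are natural, and $\sigma$ is the sigmoid function.

**Definition 3.1 (Projective diameter; Birkhoff, 1957).** The diameter of positive functions $g_1,\dots,g_K$ on a finite set is
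$$\max_{i,j}\max_{y,y'}\ \log\frac{g_i(y)\,g_j(y')}{g_j(y)\,g_i(y')}.$$

The inner maximum is the Hilbert distance between $g_i$ and $g_j$. It is the length of the smallest interval containing the values of $\log(g_i/g_j)$. The diameter is unchanged if each $g_i$ is rescaled, or if all are multiplied by a common positive function. It does not increase under restriction to a subset.

**Definition 3.2 (Power means).** For $\alpha\in\mathcal W_K$, $a\in(0,\infty)^K$ and $\tau>0$, let
$$M_{0,\alpha}(a)=\prod_i a_i^{\alpha_i},\qquad M_{\tau,\alpha}(a)=\Big(\sum_i\alpha_ia_i^{-\tau}\Big)^{-1/\tau}.$$

These means are nondecreasing, positively homogeneous and concave in $a$.

Our constants are built from $s(t)=\log\frac{\sinh(t/2)}{t/2}$, with $s(0)=0$. This is the cumulant generating function of the uniform law on $[-\frac12,\frac12]$. It is even and convex, and $0\le s(t)\le t^2/24$. Define
$$\Lambda_\alpha(\Delta)=s(\Delta)-\sum_i\alpha_i\,s(\alpha_i\Delta),\qquad \Lambda_K(\Delta)=\log\frac{\sinh(\Delta/2)}{K\sinh(\Delta/(2K))}.$$
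Jensen's inequality gives $\sum_i\alpha_is(\alpha_i\Delta)\ge s(\Delta\sum_i\alpha_i^2)\ge s(\Delta/K)$. Hence
$$\Lambda_\alpha(\Delta)\le\Lambda_K(\Delta),\quad\text{with equality for uniform }\alpha.\tag{1}$$

## 4 Problem Formulation

As in Aminian et al. [2025], results are stated for a given prompt, which we omit from the notation. The response set $\mathcal Y$ is finite, the references are $\pi_1,\dots,\pi_K$, the reward is $r$, and $\gamma>0$.

### 4.1 RLHF from Multiple Reference Models

**Reverse KL-regularized RLHF:** For $\tau\ge0$, let
$$\pi^{(\tau)}_\alpha(y)\propto M_{\tau,\alpha}\big(\pi_1(y),\dots,\pi_K(y)\big)\,e^{\gamma r(y)}.$$
By Theorem 5.1 of Aminian et al. [2025], the policy $\pi_\alpha^{(0)}$ solves
$$\max_\pi\ \mathbb E_\pi[r]-\frac1\gamma\sum_i\alpha_i\,\mathrm{KL}(\pi\|\pi_i),$$
and the optimal value is $\mathrm{Opt}(\alpha)=\frac1\gamma\log\sum_ye^{\gamma r(y)}\prod_i\pi_i(y)^{\alpha_i}$. The MRPO policy is $\pi^{(1)}_\alpha$.

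Let $J^{(\tau)}(\alpha)$ be the expected reward of $\pi_\alpha^{(\tau)}$, and write $J=J^{(0)}$. The single-reference values $J_i=J^{(\tau)}(e_i)$ do not depend on $\tau$. The *gain* is
$$\mathcal G^{(\tau)}(\alpha)=J^{(\tau)}(\alpha)-\max_iJ_i,\qquad \mathcal G=\mathcal G^{(0)}.$$

**Forward KL-regularized RLHF:** For weights $\beta\in\mathcal W_K$, the penalty is $\frac1\gamma\sum_i\beta_i\mathrm{KL}(\pi_i\|\pi)$. By Theorem 6.1 of Aminian et al. [2025], which extends Wang et al. [2024], the optimum is
$$\tilde\pi_\beta(y)=\frac{\sum_i\beta_i\pi_i(y)}{\gamma\,(Z_\beta-r(y))},\tag{2}$$
where $Z_\beta>\max r$ is determined by normalization. We write $\tilde J(\beta)$ for its expected reward, and $\tilde J_i=\tilde J(e_i)$.

### 4.2 Assumptions

**Assumption 4.1 (Bounded Reward).** The reward is nonconstant and takes values in $[0,R]$.

A constant reward has zero gain. Excluding it puts all expected rewards in $(0,R)$, where the log-odds $\ell(v)=\log\frac v{R-v}$ are finite.

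**Assumption 4.2 (Bounded Disagreement).** The references have full support and diameter at most $\Delta$, where $\Delta>0$.

For example, fine-tunes $\pi_i\propto\pi_0e^{\gamma'r_i}$ of one base model, with $r_i\in[0,R']$, satisfy this with $\Delta=2\gamma'R'$. An *instance* is a response set, references and reward satisfying both assumptions.

## 5 The Gain from Multiple Reference Models via Reverse KL Divergence

The proofs for this section are in Appendix B.

### 5.1 A Sharp Reverse Hölder Inequality

Geometric pooling removes probability mass where the references disagree. It raises the reward when this disagreement falls on poor responses. We first determine how much mass can be removed.

**Theorem 5.1.** *Let $g_1,\dots,g_K$ be positive functions on a finite set, with diameter at most $\Delta$, and let $S_i=\sum_yg_i(y)$. For every $\alpha\in\mathcal W_K$,*
$$0\le\log\frac{M_{\tau,\alpha}(S_1,\dots,S_K)}{\sum_yM_{\tau,\alpha}(g_1(y),\dots,g_K(y))}\le\begin{cases}\Lambda_\alpha(\Delta),&\tau=0,\\ \Lambda_K(\Delta)+\Lambda_K(\tau\Delta)/\tau,&\tau>0.\end{cases}$$
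*The upper bound is attained by $K$ probability vectors on $K$ points, for every positive $\alpha$ when $\tau=0$, and for uniform $\alpha$ when $\tau>0$.*

Taking $g_i=\pi_ie^{\gamma r}$ gives
$$0\le\sum_i\alpha_i\mathrm{Opt}(e_i)-\mathrm{Opt}(\alpha)\le\Lambda_\alpha(\Delta)/\gamma.$$
The left inequality is due to Aminian et al. [2025], and the right one is its sharp converse.

### 5.2 Main Results for the Gain via RKL

**Theorem 5.2 (Exact maximal gain).** *Under Assumptions 4.1 and 4.2, for every $\alpha\in\mathcal W_K$,*
$$\Big|\ell(J(\alpha))-\sum_i\alpha_i\,\ell(J_i)\Big|\le\Lambda_\alpha(\Delta)\qquad\text{and}\qquad\mathcal G(\alpha)\le R\tanh\frac{\Lambda_\alpha(\Delta)}4.$$
*For every $K,\Delta,R,\gamma$ and positive $\alpha$, both bounds are attained by an instance with $K+1$ responses. In particular, the largest gain over all instances and weights is $R\tanh(\Lambda_K(\Delta)/4)$.*

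The next result covers MRPO and all other power means of negative order.

**Theorem 5.3 (Power-mean pools).** *For every $K,\Delta,R,\gamma$ and $\tau>0$, the maximum of $\mathcal G^{(\tau)}(\alpha)$ over all instances and weights is*
$$R\tanh\Big(\frac{\Lambda_K(\Delta)}4+\frac{\Lambda_K(\tau\Delta)}{4\tau}\Big).$$
*For MRPO, this equals $R\tanh(\Lambda_K(\Delta)/2)$.*

**Remark 5.4 (Diminishing Returns).** As $\Delta\to0$, the largest RKL gain is asymptotic to $(1-K^{-2})R\Delta^2/96$. In this regime, two references allow $3/4$ of the gain that any number allows, and three allow $8/9$.

**Remark 5.5 (Losses).** The same formulas give the largest amount by which a pool can fall below the *worst* single reference. Thus MRPO can gain more than the exact solution, and it can also lose more.

### 5.3 How Many Reference Models Are Needed

Remark 5.4 compares extremal instances with different values of $K$. For a given collection of references, one may instead ask what is lost by using only $k$ of them. For fixed $R$ and $\gamma$, define
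$$L_k(\Delta)=\sup\Big[\max_{\alpha\in\mathcal W_K}J(\alpha)-\max_{\alpha\in\mathcal W_K:\ |\operatorname{supp}\alpha|\le k}J(\alpha)\Big],$$
where the supremum is over all $K$ and all instances.

**Theorem 5.6 (Subset selection).** *For all $k\ge1$ and $\Delta>0$,*
$$R\tanh\Big(\frac k4\log\cosh\frac\Delta{4k}\Big)\le L_k(\Delta)\le R\tanh\Big(\frac k4\,s\Big(\frac\Delta k\Big)\Big)\le\frac{R\Delta^2}{96k}.\tag{3}$$
*Moreover, as $k\to\infty$, uniformly in $\Delta>0$,*
$$L_k(\Delta)=(1+o(1))\,R\tanh\frac{\Delta^2}{128k}.\tag{4}$$

**Remark 5.7 (Number of References).** For fixed $\Delta$ and $\varepsilon\to0$, coming within $\varepsilon R$ of the best pool takes $(1+o(1))\Delta^2/(128\varepsilon)$ references in the worst case. The constant $96$ in (3) comes from sampling references independently, and Theorem 5.2 shows that it is sharp for $k=1$. The constant $128$ comes from grouping the references before sampling.

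## 6 The Gain from Multiple Reference Models via Forward KL Divergence

The proofs for this section are in Appendix C. The references have full support, and their diameter is unrestricted.

### 6.1 No Gain via FKL

The policy (2) is not linear in $\beta$, because its denominator depends on $\beta$. Its expected reward nevertheless stays between the single-reference values.

**Theorem 6.1.** *For every reward, $\gamma>0$ and $\beta\in\mathcal W_K$,*
$$\tilde J(\beta)=\frac{\sum_i\beta_i\omega_i\tilde J_i}{\sum_i\beta_i\omega_i},\qquad\text{where}\quad\omega_i=\sum_y\frac{\pi_i(y)}{(Z_\beta-r(y))(Z_{e_i}-r(y))}>0.$$
*In particular, $\min_i\tilde J_i\le\tilde J(\beta)\le\max_i\tilde J_i$.*

### 6.2 A Characterization of FKL

Call $f:(0,\infty)\to\mathbb R$ *smooth* if it is twice continuously differentiable, $f''>0$ and $f(1)=0$. Define $f(0)\in(-\infty,\infty]$ as the limit at zero, and let $D_f(\pi\|\mu)=\sum_y\mu(y)f(\pi(y)/\mu(y))$. Let $J^f(\alpha)$ be the expected reward of the unique maximizer of $\mathbb E_\pi[r]-\frac1\gamma\sum_i\alpha_iD_f(\pi\|\pi_i)$.

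**Theorem 6.2.** *Fix $\gamma,R>0$ and a smooth $f$. The following are equivalent.*

1. *For every finite response set, pair of references, reward in $[0,R]$ and $\alpha\in\mathcal W_2$, we have $J^f(\alpha)\le\max\{J^f(e_1),J^f(e_2)\}$.*
2. *There is $c>0$ such that $D_f(\pi\|\mu)=c\,\mathrm{KL}(\mu\|\pi)$ for all $\pi$ and $\mu$.*

Thus the Jensen–Shannon, squared Hellinger and $\chi^2$ penalties all admit a gain with two references.

## 7 Discussion

**Comparison of the Regularizers:** Table 1 collects the maximal gains. None depends on $\gamma$.

| Method | Pooled reference | Maximal gain | Leading term as $\Delta\to0$ |
|---|---|---|---|
| FKL, exact solution | arithmetic mean | $0$ | $0$ |
| RKL, exact solution | geometric mean | $R\tanh(\Lambda_K(\Delta)/4)$ | $(1-K^{-2})R\Delta^2/96$ |
| MRPO | harmonic mean | $R\tanh(\Lambda_K(\Delta)/2)$ | $(1-K^{-2})R\Delta^2/48$ |

*Table 1: Largest gain over the best of $K$ single references.*

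**Comparison with Classical Inequalities:** For probability vectors of diameter $\Delta$, every ratio $g_i(y)/g_j(y)$ is at most $e^\Delta$. Applying Specht's reverse arithmetic–geometric mean inequality at each $y$ gives a version of Theorem 5.1 for $\tau=0$. Its constant behaves like $\Delta^2/8$ for small $\Delta$ and like $\Delta$ for large $\Delta$. The best constant valid for all $K$ is $s(\Delta)$, which behaves like $\Delta^2/24$ and $\Delta/2$.

Letting $\tau\to\infty$ in Theorem 5.1 gives a sharp bound on the common mass, or Doeblin coefficient, of $K$ distributions of diameter at most $\Delta$:
$$\sum_y\min_i\pi_i(y)\ \ge\ \frac{K(e^{\Delta/K}-1)}{e^\Delta-1}.$$
For $K=2$, this is the known bound $\tanh(\Delta/4)$ on total variation.

**Learned Rewards and Win Rates:** The upper bounds on gains and losses in Section 5 use $e^{\gamma r}$ only as a positive factor common to all references. They therefore hold when all policies are trained on the same arbitrary reward $\hat r$ and evaluated by any $r\in[0,R]$. This includes the win rate against a fixed opponent. Under FKL, Theorem 6.1 applies to $\hat r$, so the gain in true reward is at most $\max(r-\hat r)-\min(r-\hat r)$.

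**Averaging over Prompts:** Averaging our bounds over prompts compares the pool with a router that selects the best reference for each prompt. An FKL pool never beats this router, and an RKL pool can. A comparison with one reference used on all prompts also includes the benefit of routing, which our formulas do not measure.

## 8 Conclusion and Future Works

We determined the largest gain in expected reward from using several reference models, under RKL, under its harmonic approximation and under FKL. We also found how many references are needed to retain the RKL gain, and showed that FKL is the only smooth $f$-divergence that excludes a gain.

The main limitation is that $\Delta$ is a maximum over responses and may be large for long generations. The additive bounds then approach $R$, and the log-odds bound is the more informative statement. The results also concern sequence-level optima. Natural next steps are (a) token-level pooling, (b) exact gains for other $f$-divergences, and (c) the exact prompt-averaged gain over a fixed reference.

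## References

- S. Amari. Integration of stochastic models by minimizing α-divergence. *Neural Computation*, 19, 2007.
- G. Aminian, A. R. Asadi, I. Shenfeld and Y. Mroueh. KL-regularized RLHF with multiple reference models: Exact solutions and sample complexity. *NeurIPS*, 2025. arXiv:2502.01203.
- G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85, 1957.
- R. S. M. Chan et al. Ensembling language models with sequential Monte Carlo. arXiv:2603.05432, 2026.
- P. Christiano et al. Deep reinforcement learning from human preferences. *NeurIPS*, 2017.
- S. N. Cohen and E. Fausti. Hyperbolic contractivity and the Hilbert metric on probability measures. arXiv:2309.02413, 2023.
- A. Frieze and R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 19, 1999.
- H. G. Landau. On dominance relations and the structure of animal societies III. *Bull. Math. Biophys.*, 15, 1953.
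- H. Le et al. Multi-reference preference optimization for large language models. *AAAI*, 2025.
- S. H. Lee, R. Kondor and R. Ngo. Probabilistic modeling of latent agentic substructures in deep neural networks. *ICML*, 2026. arXiv:2509.06701.
- Y. Makovoz. Random approximants and neural networks. *J. Approx. Theory*, 85, 1996.
- J. W. Moon. An extension of Landau's theorem on tournaments. *Pacific J. Math.*, 13, 1963.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- R. Razafindralambo, R. Sun, F. Precioso, D. Garreau and P.-A. Mattei. Beyond mixtures and products for ensemble aggregation: A likelihood perspective on generalized means. arXiv:2603.04204, 2026.
- D. Reeb, M. J. Kastoryano and M. M. Wolf. Hilbert's projective metric in quantum information theory. arXiv:1102.5170, 2011.
- M. Tominaga. Constants of reverse Hölder's inequality. *RIMS Kôkyûroku*, 1570, 2007.
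- C. Wang et al. Beyond reverse KL: Generalizing direct preference optimization with diverse divergence constraints. *ICLR*, 2024.
- S. Wu and A. Echarghaoui. Intelligently weighting multiple reference models for direct preference optimization of LLMs. arXiv:2512.10040, 2025.
- H. Zhao, C. Ye, Q. Gu and T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. arXiv:2411.04625, 2024.
- Q. Zhao, K. Ji, H. Zhao and Q. Gu. Fast rates for offline contextual bandits with forward-KL regularization under single-policy concentrability. arXiv:2605.09214, 2026.

## A Technical Tools

Let $g_1,\dots,g_K$ have diameter at most $\Delta$. Let $b_{ij}$ be the average of the maximum and minimum of $\log(g_i/g_j)$, and put
$$w_{ij}(y)=\log\frac{g_i(y)}{g_j(y)}-b_{ij}.$$
The matrices $b$ and $w(y)$ are antisymmetric, and $|w_{ij}(y)|\le\Delta/2$. For $\beta\in\mathcal W_K$, define
$$G_\beta(y)=\prod_jg_j(y)^{\beta_j},\qquad c_i=\sum_j\beta_jb_{ij},\qquad v_i(y)=\sum_j\beta_jw_{ij}(y).$$
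Averaging the definition of $w_{ij}$ over $j$ and using antisymmetry, we obtain
$$g_i(y)=G_\beta(y)\,e^{c_i+v_i(y)},\qquad\sum_i\beta_ic_i=\sum_i\beta_iv_i(y)=0,\qquad|v_i(y)|\le\frac\Delta2.\tag{5}$$

The vector $v(y)$ is the score vector of a weighted tournament. The next proof uses the principle that transitive tournaments have extremal scores [Landau, 1953; Moon, 1963].

**Lemma A.1.** *For every $y$ and $t\in\mathbb R$,*
$$\sum_i\beta_i\exp\big(s(t\beta_i\Delta)+t\,v_i(y)\big)\le e^{s(t\Delta)}.$$

*Proof.* Indices with $\beta_i=0$ can be discarded. Write the left side as $\Phi(v)$, a convex function of $v=v(y)$. Let $\theta_i=\partial_i\Phi(v)/\beta_i$, and relabel the indices so that $\theta_1\le\dots\le\theta_K$. Put $v_i^*=\frac\Delta2\sum_j\beta_j\operatorname{sign}(i-j)$. By convexity and antisymmetry,
$$\Phi(v^*)-\Phi(v)\ge\sum_i\beta_i\theta_i(v_i^*-v_i)=\sum_{i>j}\beta_i\beta_j(\theta_i-\theta_j)\Big(\frac\Delta2-w_{ij}(y)\Big)\ge0.$$
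Divide $[-\frac12,\frac12]$ into consecutive intervals $I_1,\dots,I_K$ of lengths $\beta_1,\dots,\beta_K$. The midpoint of $I_i$ is $v_i^*/\Delta$, so
$$\beta_i\exp\big(s(t\beta_i\Delta)+tv_i^*\big)=\int_{I_i}e^{t\Delta z}\,dz.$$
Summing over $i$ gives $\Phi(v^*)=e^{s(t\Delta)}$. ∎

**Lemma A.2.** *Let $\lambda\ge0$. If $\ell(u)-\ell(u')\le\lambda$, then $u-u'\le R\tanh(\lambda/4)$. Equality holds when $\ell(u)=-\ell(u')=\lambda/2$.*

*Proof.* We have $u=R\sigma(\ell(u))$. The derivative $\sigma'$ is even and decreasing on $[0,\infty)$. Its integral over an interval of length $\lambda$ is therefore at most $\sigma(\lambda/2)-\sigma(-\lambda/2)=\tanh(\lambda/4)$. ∎

**Lemma A.3.** *For every $\eta>0$ there is an integer $m$, depending only on $\eta$, with the following property. For every positive $\beta$ and every family of diameter at most $\Delta$, there is a partition of $[K]$ into at most $m$ classes such that*
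$$\sum_i\beta_iz_i(y)^2\le(1+\eta)\frac{\Delta^2}{16}\qquad\text{for all }y.$$
*Here $z_i(y)$ is $v_i(y)$ minus the $\beta$-weighted average of $v(y)$ over the class of $i$.*

*Proof.* Replacing $g_i$ by $g_i^{1/\Delta}$, we may take $\Delta=1$. The matrix $B_{ij}=b_{ij}-c_i+c_j$ is antisymmetric and does not depend on $y$. By (5),
$$v_i(y)-v_j(y)=B_{ij}+w_{ij}(y),\tag{6}$$
so $|B_{ij}|\le3/2$.

We construct the partition by the weak regularity argument of Frieze and Kannan [1999]. Use the inner product of $L^2(\beta\otimes\beta)$. For a partition $\mathcal P$, let $B_{\mathcal P}$ be the projection of $B$ onto the matrices that are constant on products of classes. Fix $\epsilon>0$ with $(1+512\epsilon)^2=1+\eta$, and start from the trivial partition.

Whenever some $S,T\subseteq[K]$ satisfy $|\langle B-B_{\mathcal P},\mathbf 1_{S\times T}\rangle|>\epsilon$, refine $\mathcal P$ by $S$ and $T$. By Cauchy–Schwarz, this changes $B_{\mathcal P}$ by more than $\epsilon$ in norm. By Pythagoras, it increases $\|B_{\mathcal P}\|^2$ by more than $\epsilon^2$. The process thus stops within $9/(4\epsilon^2)$ steps, each of which at most quadruples the number of classes. For the final partition, bilinearity gives
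$$|\langle B-B_{\mathcal P},\phi\otimes\chi\rangle|\le\epsilon\qquad\text{for all }\phi,\chi:[K]\to[0,1].\tag{7}$$

Now fix $y$ and put $\rho^2=\sum_i\beta_iz_i^2$. Since $|z_i|\le1$, the positive and negative parts $z^+,z^-$ take values in $[0,1]$. They have the same average on each class. As $B_{\mathcal P}$ is antisymmetric, it follows that $\langle B_{\mathcal P},z^+\otimes z^-\rangle=0$. Their common overall mean $a=\frac12\sum_i\beta_i|z_i|$ satisfies $\rho^2/2\le a\le\rho/2$.

Using $\sum_i\beta_iz_iv_i=\rho^2$, then (6) and (7), we get
$$a\rho^2=\sum_{i,j}\beta_i\beta_jz_i^+z_j^-(v_i-v_j)\le\epsilon+\frac{a^2}2.$$
If $\rho\le1/4$, we are done. Otherwise $a>1/32$, so $\rho^2\le32\epsilon+\rho/4$. Dividing by $\rho$ gives $\rho\le\frac14+128\epsilon=\frac14\sqrt{1+\eta}$. ∎

## B Proofs and Details of Section 5

### B.1 Proof of Theorem 5.1

A concave, positively homogeneous function is superadditive. This gives the lower bound.

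**Upper bound for $\tau=0$.** Apply Lemma A.1 with $t=1$ and multiply by $G_\beta(y)$. By (5),
$$\sum_i\beta_ie^{s(\beta_i\Delta)-c_i}g_i(y)\le e^{s(\Delta)}G_\beta(y).$$
Sum over $y$ and apply the weighted arithmetic–geometric mean inequality on the left. Since $\sum_i\beta_ic_i=0$, we obtain, for every $\beta\in\mathcal W_K$,
$$\prod_iS_i^{\beta_i}\le e^{\Lambda_\beta(\Delta)}\sum_yG_\beta(y).\tag{8}$$

**Upper bound for $\tau>0$.** By continuity we may assume that $\alpha$ is positive. We compare $M_{\tau,\alpha}$ with a geometric mean whose weights are chosen by a fixed point. Write $c_i(\beta)$ to show the dependence on $\beta$. Consider the continuous map from $\mathcal W_K$ to itself that sends $\beta$ to the probability vector proportional to
$$\big(\alpha_i\exp(-\tau c_i(\beta)-s(\tau\beta_i\Delta))\big)_{i\in[K]}.$$
By Brouwer's theorem it has a fixed point $\beta$, which is positive. Thus, for some $\kappa>0$,
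$$\alpha_ie^{-\tau c_i}=\kappa\,\beta_ie^{s(\tau\beta_i\Delta)}\qquad\text{for all }i.\tag{9}$$
Taking logarithms and averaging with weights $\beta_i$ gives
$$\log\kappa=-\mathrm{KL}(\beta\|\alpha)-\sum_i\beta_is(\tau\beta_i\Delta).$$
By (5), (9) and Lemma A.1 with $t=-\tau$,
$$\sum_i\alpha_ig_i(y)^{-\tau}\le\kappa\,e^{s(\tau\Delta)}G_\beta(y)^{-\tau}=e^{\Lambda_\beta(\tau\Delta)-\mathrm{KL}(\beta\|\alpha)}G_\beta(y)^{-\tau}.$$
Raise this to the power $-1/\tau$, sum over $y$ and use (8):
$$\sum_yM_{\tau,\alpha}(g(y))\ge e^{-\Lambda_\beta(\Delta)-\Lambda_\beta(\tau\Delta)/\tau}\cdot e^{\mathrm{KL}(\beta\|\alpha)/\tau}\prod_iS_i^{\beta_i}.$$
The arithmetic–geometric mean inequality with weights $\beta$ gives $\sum_i\alpha_iS_i^{-\tau}\ge e^{-\mathrm{KL}(\beta\|\alpha)}\prod_iS_i^{-\tau\beta_i}$. Equivalently, $e^{\mathrm{KL}(\beta\|\alpha)/\tau}\prod_iS_i^{\beta_i}\ge M_{\tau,\alpha}(S)$. The claim now follows from (1).

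**Equality for $\tau=0$.** Let $\alpha$ be positive. Put
$$t_j=\alpha_j\Delta,\qquad T_j=t_1+\dots+t_j,\qquad q_j=\frac{t_j}{e^{t_j}-1},\qquad d_j=q_je^{t_j}-q_{j+1},$$
with $T_0=0$ and $q_{K+1}=q_1$. Since $q_je^{t_j}>1>q_{j+1}$, each $d_j$ is positive. Also $\sum_jd_j=\sum_jq_j(e^{t_j}-1)=\Delta$. Define
$$g_i(j)=d_j\exp\big(-T_j+\Delta\mathbf 1\{i\le j\}\big),\qquad i,j\in[K].$$
For $i<i'$, the function $\log(g_i/g_{i'})$ takes values in $\{0,\Delta\}$, so the diameter is at most $\Delta$. Moreover $\prod_ig_i(j)^{\alpha_i}=d_j$, which sums to $\Delta$.

Let $A_j=q_je^{-T_{j-1}}$ for $j\le K+1$. Then $d_je^{-T_j}=A_j-A_{j+1}$ and $A_{K+1}=e^{-\Delta}A_1$. Hence
$$S_i=(A_1-A_i)+e^\Delta(A_i-A_{K+1})=(e^\Delta-1)A_i.$$
We have $\log A_i=-s(t_i)-(T_{i-1}+T_i)/2$ and
$$\sum_i\alpha_i\frac{T_{i-1}+T_i}2=\sum_i\frac{T_i^2-T_{i-1}^2}{2\Delta}=\frac\Delta2.$$
Therefore $\prod_iS_i^{\alpha_i}=\Delta e^{\Lambda_\alpha(\Delta)}$, which is equality. Replacing $g_i$ by the probability vector $g_i/S_i$ does not change the ratio.

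**Equality for $\tau>0$.** Let $\alpha$ be uniform and put $x_l=(2l-1-K)/(2K)$ for $l\in[K]$. Summing a geometric series gives $\frac1K\sum_le^{\pm tx_l}=e^{\Lambda_K(t)}$ for $t>0$. Define
$$g_i(j)=\frac1K\exp\big(\Delta x_{l(i,j)}-\Lambda_K(\Delta)\big),\qquad l(i,j)=i-j+K\mathbf 1\{i\le j\}.$$
Up to a function of $i$ and a function of $j$, $\log g_i(j)$ equals $\Delta\mathbf 1\{i\le j\}$. So the diameter is again at most $\Delta$. When either index is fixed, $l(i,j)$ runs through $[K]$. Thus $S_i=1$ for every $i$, and for every $j$,
$$M_{\tau,\alpha}(g(j))=\frac1K\,e^{-\Lambda_K(\Delta)-\Lambda_K(\tau\Delta)/\tau}.$$
Summing over $j$ gives equality. ∎

### B.2 Proofs of Theorems 5.2 and 5.3

**Upper bounds.** Define
$$g_i^+=\pi_ie^{\gamma r}\,r\ \text{ on }\{r>0\},\qquad g_i^-=\pi_ie^{\gamma r}(R-r)\ \text{ on }\{r<R\}.$$
Both sets are nonempty, and both families have diameter at most $\Delta$. Let $S_i^\pm=\sum_yg_i^\pm(y)$. By homogeneity,
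$$\ell(J^{(\tau)}(\alpha))=\log\frac{\sum_yM_{\tau,\alpha}(g^+(y))}{\sum_yM_{\tau,\alpha}(g^-(y))},\qquad\ell(J_i)=\log\frac{S_i^+}{S_i^-}.\tag{10}$$
Let $\lambda$ be the upper bound in Theorem 5.1. Applying that theorem to both families gives
$$\Big|\ell(J^{(\tau)}(\alpha))-\log\frac{M_{\tau,\alpha}(S^+)}{M_{\tau,\alpha}(S^-)}\Big|\le\lambda.$$
For $\tau=0$, the subtracted term equals $\sum_i\alpha_i\ell(J_i)$. For every $\tau$, it lies between $\min_i\ell(J_i)$ and $\max_i\ell(J_i)$, by monotonicity and homogeneity of the mean. Lemma A.2 now gives
$$\min_iJ_i-R\tanh(\lambda/4)\le J^{(\tau)}(\alpha)\le\max_iJ_i+R\tanh(\lambda/4).$$

**Equality.** Let $\mu_1,\dots,\mu_K$ be positive probability vectors on a set $\mathcal Y_0$, with diameter at most $\Delta$, and let $\zeta\in\mathbb R$. Add a response $\star$ with reward $R$, and give reward $0$ to all of $\mathcal Y_0$. With $N=1+e^{\zeta-\gamma R}$, put
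$$\pi_i(\star)=e^{\zeta-\gamma R}/N,\qquad\pi_i(y)=\mu_i(y)/N\quad(y\in\mathcal Y_0).$$
Since $\mu_i$ and $\mu_j$ both sum to one, zero lies between the minimum and maximum of $\log(\mu_i/\mu_j)$. Adding $\star$ therefore does not increase the diameter. For this instance,
$$\ell(J^{(\tau)}(\alpha))=\zeta-\log\sum_{y\in\mathcal Y_0}M_{\tau,\alpha}(\mu(y)).\tag{11}$$
Take the extremal vectors of Theorem 5.1 and $\zeta=-\lambda/2$. Then $\ell(J_i)=-\lambda/2$ for every $i$, while $\ell(J^{(\tau)}(\alpha))=\lambda/2$. By Lemma A.2, the gain is $R\tanh(\lambda/4)$. The last statement of Theorem 5.2 follows from (1).

For Remark 5.5, exchange the two reward values and replace $\zeta-\gamma R$ by $\zeta+\gamma R$. This reverses the sign of (11). ∎

### B.3 Proof of Theorem 5.6

**Lower bound.** Let $K\ge k$ and $\mathcal Y_0=\{-1,1\}^K$, and put $\mu_i(y)=2^{-K}e^{\Delta y_i/4}/\cosh(\Delta/4)$. These are probability vectors with $|\log(\mu_i/\mu_j)|\le\Delta/2$, so their diameter is at most $\Delta$.

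Write $\lambda_k=k\log\cosh(\Delta/(4k))$. Use the construction of Appendix B.2 with $\zeta=\lambda_k/2-\log\cosh(\Delta/4)$. Then (11) becomes
$$\ell(J(\alpha))=\frac{\lambda_k}2-\sum_i\log\cosh\frac{\alpha_i\Delta}4.$$
By convexity of $\log\cosh$, this is at most $-\lambda_k/2$ whenever $|\operatorname{supp}\alpha|\le k$. For uniform $\alpha$, it tends to $\lambda_k/2$ as $K\to\infty$. Hence $L_k(\Delta)\ge R\tanh(\lambda_k/4)$.

**Reduction to random weights.** Fix an instance and a weight vector $\alpha$, and discard the references of weight zero. Apply (5) with $g_i=\pi_i$ and $\beta=\alpha$. Suppose that a random $\hat\alpha\in\mathcal W_K$ has at most $k$ nonzero entries and satisfies
$$\mathbb E\hat\alpha=\alpha,\qquad\mathbb E\exp\big((\hat\alpha-\alpha)\cdot v(y)\big)\le e^\lambda\quad\text{for all }y.\tag{12}$$
Let $\nu^\pm$ be the distributions proportional to $\prod_i(g_i^\pm)^{\alpha_i}$. The factors involving $c_i$ cancel in (10), leaving
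$$\ell(J(\hat\alpha))-\ell(J(\alpha))=\log\mathbb E_{y\sim\nu^+}e^{(\hat\alpha-\alpha)\cdot v(y)}-\log\mathbb E_{y\sim\nu^-}e^{(\hat\alpha-\alpha)\cdot v(y)}.$$
Take expectations over $\hat\alpha$. By Jensen's inequality in $y$, the first logarithm has expectation at least $0$. By Jensen's inequality in $\hat\alpha$, the second has expectation at most $\lambda$. So some realization satisfies $\ell(J(\hat\alpha))\ge\ell(J(\alpha))-\lambda$. By Lemma A.2, it loses at most $R\tanh(\lambda/4)$.

**Upper bound in (3).** Following Maurey's method [Pisier, 1981], let $\hat\alpha$ be the empirical distribution of $k$ independent draws from $\alpha$. Since $\alpha\cdot v(y)=0$ and $s\ge0$, Lemma A.1 gives
$$\mathbb Ee^{(\hat\alpha-\alpha)\cdot v(y)}=\Big(\sum_i\alpha_ie^{v_i(y)/k}\Big)^k\le e^{ks(\Delta/k)}.$$
Thus (12) holds with $\lambda=ks(\Delta/k)\le\Delta^2/(24k)$.

**Proof of (4).** We stratify the sample, an idea that Makovoz [1996] used to refine Maurey's bound. Fix $\eta>0$, and take $m$ and the partition from Lemma A.3. Let $k>m$ and $n=k-m$.

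From each class $C$, make $k_C=\lceil n\alpha(C)\rceil$ independent draws from $\alpha(\cdot\mid C)$. Give each draw the weight $\alpha(C)/k_C\le1/n$. There are at most $n+m=k$ draws. The resulting $\hat\alpha$ has mean $\alpha$ and gives every class the same mass as $\alpha$ does.

It follows that $(\hat\alpha-\alpha)\cdot v(y)=\hat\alpha\cdot z(y)$. This is a sum of independent centered variables, one for each draw, each bounded in absolute value by $\Delta/n$. Their variances sum to at most $\frac1n\sum_i\alpha_iz_i(y)^2$. Using $e^x\le1+x+\frac12x^2e^{|x|}$ and Lemma A.3, we find that (12) holds with
$$\lambda=(1+\eta)\,e^{\Delta/n}\,\frac{\Delta^2}{32n}.$$

Let $k\to\infty$. Uniformly over $\Delta\le k^{3/4}$,
$$\lambda=(1+\eta+o(1))\frac{\Delta^2}{32k},\qquad\lambda_k=(1-o(1))\frac{\Delta^2}{32k}.$$
For $\theta,t>0$, the ratio $\tanh(\theta t)/\tanh t$ lies between $1$ and $\theta$, because $\tanh$ is increasing and concave on $[0,\infty)$. Since $\eta$ is arbitrary, (4) follows in this range.

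For $\Delta>k^{3/4}$, monotonicity in $\Delta$ gives $\lambda_k\ge(1-o(1))\sqrt k/32$. Then both $L_k(\Delta)/R$ and $\tanh(\Delta^2/(128k))$ tend to $1$ uniformly. ∎

## C Proofs and Details of Section 6

### C.1 Proof of Theorem 6.1

Multiply (2) by $Z_\beta-r(y)$ and sum over $y$. This gives $\tilde J(\beta)=Z_\beta-1/\gamma$.

Put $\varphi_i(Z)=\sum_y\pi_i(y)/(Z-r(y))$. The normalization conditions are $\sum_i\beta_i\varphi_i(Z_\beta)=\gamma$ and $\varphi_i(Z_{e_i})=\gamma$. Therefore
$$0=\sum_i\beta_i\big(\varphi_i(Z_\beta)-\varphi_i(Z_{e_i})\big)=\sum_i\beta_i\omega_i(Z_{e_i}-Z_\beta)=\sum_i\beta_i\omega_i\big(\tilde J_i-\tilde J(\beta)\big).$$
Rearranging gives the claim. ∎

### C.2 Proof of Theorem 6.2

Statement 2 implies statement 1 by Theorem 6.1, applied with $\gamma/c$ in place of $\gamma$. For the converse, assume statement 1. Write the weights as $(a,1-a)$ with $a\in(0,1)$.

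**Step 1: the barycenter is a mixture.** The penalty
$$\Psi(\pi)=aD_f(\pi\|\pi_1)+(1-a)D_f(\pi\|\pi_2)$$
is lower semicontinuous on the simplex and strictly convex where it is finite. It thus has a unique minimizer $\pi^0$. We claim that $\pi^0$ lies on the segment joining $\pi_1$ and $\pi_2$.

Suppose not. A separating linear functional, after shifting and rescaling, gives a reward $r$ in $[0,R]$ with $\mathbb E_{\pi^0}[r]>\max_i\mathbb E_{\pi_i}[r]$. For $\eta\in(0,1]$, let $\pi^\eta$ be the two-reference optimum for the reward $\eta r$. Optimality gives $\Psi(\pi^\eta)\le\Psi(\pi^0)+\gamma\eta R$. By compactness and lower semicontinuity, $\pi^\eta\to\pi^0$ as $\eta\to0$. In the same way, the single-reference optima converge to $\pi_1$ and $\pi_2$. For small $\eta$, the reward $\eta r$ therefore has a positive gain, contradicting statement 1.

**Step 2: a functional equation.** Let $h=f'-f'(1)$ and
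$$H(\theta,x)=a\,h\big(\theta+(1-\theta)x\big)+(1-a)\,h\big(\theta/x+1-\theta\big).$$
Fix $x>0$. For positive $z\ne1$ and small $\epsilon>0$, take
$$\pi_1=(\epsilon,\epsilon,\epsilon,1-3\epsilon),\qquad\pi_2=\big(\epsilon,x\epsilon,z\epsilon,1-(1+x+z)\epsilon\big).$$
By Step 1, $\pi^0=\theta_z\pi_1+(1-\theta_z)\pi_2$ for some $\theta_z\in[0,1]$. This policy is positive, so the first-order condition says that $a\,h(\pi^0/\pi_1)+(1-a)\,h(\pi^0/\pi_2)$ is constant over responses. At the first response it equals zero. The second and third responses then give
$$H(\theta_z,x)=H(\theta_z,z)=0.$$
As $z\to1$, uniformly in $\theta\in[0,1]$,
$$H(\theta,z)=f''(1)(a-\theta)(z-1)+o(|z-1|).$$
Since $f''(1)>0$, we get $\theta_z\to a$. By continuity, $H(a,x)=0$. This holds for all $a\in(0,1)$ and $x>0$.

**Step 3: solving the equation.** Given $0<p<1<q$, choose $a$ with $ap+(1-a)q=1$, and put $x=q/p$. The equation $H(a,x)=0$ becomes
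$$a\,h(1/p)=-(1-a)\,h(1/q).$$
Dividing by the identity $a(1-p)=-(1-a)(1-q)$ gives
$$\frac{h(1/p)}{1-p}=\frac{h(1/q)}{1-q}.$$
Since $p$ and $q$ vary independently, both sides equal a constant $c$. Thus $h(t)=c(1-1/t)$ for all $t>0$, and $c=f''(1)>0$. Integrating, $f(t)=-c\log t+c'(t-1)$ for some $c'$. The linear term contributes nothing to $D_f$, so $D_f(\pi\|\mu)=c\,\mathrm{KL}(\mu\|\pi)$. ∎
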